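# On activation functions for spectrally normalized critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral normalization makes a GAN critic 1-Lipschitz, so the resulting loss is at most the Wasserstein distance. We determine exactly which activations attain this bound when depth and width are unlimited. For any family of nonexpansive activations, equality is equivalent to a condition on triples of points, and to density of the networks in all 1-Lipschitz maps. For a scalar activation $\sigma$, the condition is that one of the measures $(1\pm\sigma')\,dt$ fails to be locally doubling. ReLU and ELU satisfy it, while tanh, softplus, and normalized GELU and SiLU do not. For activations with finitely many inflection points there is no intermediate case: either the loss equals the Wasserstein distance, or it can be polynomially smaller, uniformly over networks of every size. With softplus, the loss is dominated by an MMD with a fixed kernel.

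## 1 Introduction

An implicit generative model is trained by minimizing a discrepancy between a target $\mathbb P$ and a model $\mathbb Q$. The discrepancy is usually measured by a critic network, whose gradient must be controlled for the loss to be useful [3, 12]. Spectral normalization [15] achieves this by bounding the operator norm of every weight matrix. The loss is then bounded by the Wasserstein distance $\mathcal W$, but it could be much smaller.

Arbel, Sutherland, Bińkowski and Gretton [1] raised this concern when introducing the Scaled MMD. They argued that a layer-by-layer constraint may cost a critic much of its capacity, and constrained the expected gradient of the whole network instead. Their argument leaves open whether a larger critic can recover what the layerwise constraint removes.

For unconstrained networks, the analogous question has a complete answer: a continuous activation is universal if and only if it is not a polynomial [14]. Under norm constraints, results have come one architecture at a time. ReLU networks with $\infty$-norm constraints cannot approximate $|t|$ [13]. With spectral constraints, monotone activations cannot *exactly* represent a nonlinear function of unit gradient norm [2], and three-piece splines are as expressive as any coordinatewise activation [18]. Recently Goujon [11] proved that spectrally constrained ReLU networks are nevertheless universal. Murari, Furuya and Schönlieb [16] proved vector-valued universality for several classes, including residual, GroupSort and spline networks, and [9] studies the depth required. To our knowledge, no necessary and sufficient condition on the activation was known.

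In this paper we give such a condition, for arbitrary scalar or multivariate nonexpansive activations. It recovers the universality results above and decides the smooth activations in common use. These include the normalized SiLU, which was designed for spectrally constrained networks [8] and turns out not to be universal.

One might hope that an activation failing the condition loses only a constant factor, which would be harmless in a loss. Our second theorem rules this out for the usual activations. All their networks have a fractional amount of extra smoothness, with a bound independent of depth and width. The loss then falls polynomially below $\mathcal W$, even between a density and its own samples in dimension at least three.

Section 2 defines the losses and identifies an obstruction on three points. Section 3 shows that it is the only obstruction and measures its effect. Section 4 applies the results to standard activations.

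## 2 Losses from spectrally normalized critics

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. All distributions are supported on $\mathcal X$, and all vector norms are Euclidean. We write $\mathcal W_p$ for the $p$-Wasserstein distance and
$$
\mathcal W(\mathbb P,\mathbb Q)=\mathcal W_1(\mathbb P,\mathbb Q)=\sup_{\|f\|_{\rm Lip}\le1}\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f .
$$

Let $\Sigma$ be a family of 1-Lipschitz maps between Euclidean spaces. An *activation layer* splits its input into blocks and applies a member of $\Sigma$ to each block. A *$\Sigma$-network* alternates such layers with affine maps $x\mapsto Wx+b$ satisfying $\|W\|_{\rm op}\le1$, beginning and ending with an affine map. Biases, depth and widths are unrestricted. Define
$$
\mathcal D^\Sigma(\mathbb P,\mathbb Q)=\sup\{\mathbb E_{\mathbb P}\phi-\mathbb E_{\mathbb Q}\phi:\ \phi:\mathbb R^d\to\mathbb R\text{ is a }\Sigma\text{-network}\}\le\mathcal W(\mathbb P,\mathbb Q).
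$$
This is the Optimized MMD of [1] with a linear top-level kernel. Section 3.3 treats the Gaussian kernel. For $\Sigma=\{\sigma\}$ we write $\mathcal D^\sigma$.

We will track how much squared distance a network destroys. The *defect* of a 1-Lipschitz map $\phi$ is
$$
\ell_\phi(a,b)=|a-b|^2-|\phi(a)-\phi(b)|^2\ge0 .
$$
Defects add over the blocks of a layer. They also add under composition, and are squared distances for affine maps:
$$
\ell_{\psi\circ\phi}(a,b)=\ell_\phi(a,b)+\ell_\psi(\phi(a),\phi(b)),\qquad
\ell_{W\cdot+b_0}(a,b)=|(I-W^{\mathsf T}W)^{1/2}(a-b)|^2. \tag{1}
$$

**Definition.** The family $\Sigma$ *folds* if, for every $\eta>0$, there are $\sigma\in\Sigma$ and points $a,b,c$ such that
$$
\operatorname{diam}\{a,b,c\}\le\eta,\qquad \ell_\sigma(a,c)+\ell_\sigma(c,b)<\eta\,\ell_\sigma(a,b). \tag{2}
$$

Thus $\sigma$ brings $a$ and $b$ closer at a much smaller cost to their distances from $c$. The gain $\ell_\sigma(a,b)$ may be arbitrarily small, and $\sigma$ may be monotone.

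**Proposition 1.** *If $\Sigma$ does not fold, there is $\eta\in(0,\frac12]$ such that every $\Sigma$-network $\phi$ satisfies*
$$
\eta\,\ell_\phi(a,b)\le\ell_\phi(a,c)+\ell_\phi(c,b)\qquad\text{whenever }\operatorname{diam}\{a,b,c\}\le\eta. \tag{3}
$$

*Proof.* For small $\eta$, (3) holds for all members of $\Sigma$ by assumption, and for affine layers by (1). No layer increases the diameter of a triple, so we can sum the inequalities over blocks and layers. ∎

**Example 1 (Splitting a mode).** Let $\mathbb P=\frac12(\delta_{x-v}+\delta_{x+v})$ and $\mathbb Q=\delta_x$, so that $\mathcal W=|v|$. Suppose $\Sigma$ does not fold and $0<2|v|\le\eta$. For a scalar network, write $\phi(x\pm v)-\phi(x)=(m\pm e)|v|$. Then (3) reads $4\eta(1-e^2)\le2(1-m^2-e^2)$, which gives $m^2\le1-2\eta$. Hence
$$
\mathcal D^\Sigma(\mathbb P,\mathbb Q)\le\sqrt{1-2\eta}\;\mathcal W(\mathbb P,\mathbb Q).
$$

## 3 When the critic recovers the Wasserstein distance

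The results of this section are proved in Appendix A. Constants never depend on the depth, width or weights of a network.

### 3.1 A necessary and sufficient condition

**Theorem 1.** *For any family $\Sigma$ of 1-Lipschitz maps, the following are equivalent.*

1. *$\mathcal D^\Sigma(\mathbb P,\mathbb Q)=\mathcal W(\mathbb P,\mathbb Q)$ for all $\mathbb P,\mathbb Q$ on $\mathcal X$.*
2. *In all input and output dimensions, every 1-Lipschitz map on a compact set is a uniform limit of $\Sigma$-networks.*
3. *$\Sigma$ folds.*

For $\sigma:\mathbb R\to\mathbb R$, the condition can be read off from the derivative. Put $d\nu_\pm=(1\pm\sigma')\,dt$. For $a<b$ the defect factors as
$$
\ell_\sigma(a,b)=\nu_+([a,b])\,\nu_-([a,b]). \tag{4}
$$
Call a measure $\nu$ *locally doubling* if there is a single constant $C$ such that $\nu(I)\le C\nu(I')$ for all adjacent intervals $I,I'$ of equal length at most 1. The zero measure qualifies. This is the Beurling–Ahlfors condition [5], restricted to short intervals.

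**Proposition 2.** *A 1-Lipschitz function $\sigma:\mathbb R\to\mathbb R$ folds if and only if at least one of $\nu_+,\nu_-$ is not locally doubling.*

### 3.2 No intermediate case

Example 1 loses only a constant factor, but such losses compound across scales. Call $\sigma:\mathbb R\to\mathbb R$ *tame* if it is convex or concave on each component of $\mathbb R\setminus Z$, where $Z$ has a bounded number of points per unit interval.

**Theorem 2.** *Let $\sigma$ be tame and 1-Lipschitz. Then either $\mathcal D^\sigma=\mathcal W$, or all of the following hold.*

1. *There are $\tau>0$ and distributions $\mathbb P,\mathbb Q_j$ with $0<\mathcal W(\mathbb P,\mathbb Q_j)\to0$ and*
$$\mathcal D^\sigma(\mathbb P,\mathbb Q_j)\le C\,\mathcal W(\mathbb P,\mathbb Q_j)^{1+\tau}.$$
2. *For each $p>1$ and each Matérn kernel $k$, there is $\beta\in(0,1)$ such that, whenever $\mathbb P$ has a bounded density,*
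$$\mathcal D^\sigma(\mathbb P,\mathbb Q)\le C_{\mathbb P}\,\mathcal W_p(\mathbb P,\mathbb Q)^{1-\beta}\,\mathrm{MMD}_k(\mathbb P,\mathbb Q)^{\beta}\qquad\text{for every }\mathbb Q.$$
3. *If $d\ge3$, there is $\delta>0$ such that the empirical measure $\hat{\mathbb P}_n$ of $n$ independent samples from any such $\mathbb P$ satisfies*
$$\mathbb E\,\mathcal D^\sigma(\mathbb P,\hat{\mathbb P}_n)\le C_{\mathbb P}\,n^{-1/d-\delta},\qquad\text{whereas}\qquad\mathcal W(\mathbb P,\hat{\mathbb P}_n)\ge c_{\mathbb P}\,n^{-1/d}.$$

In particular, if a tame activation recovers $\mathcal W$ up to any constant factor, then it recovers $\mathcal W$ exactly. Part 2 shows that the failure is not limited to special pairs. Whenever a fixed kernel detects only a small fraction of the transport distance $\mathcal W_p$ from $\mathbb P$, so does every critic.

### 3.3 How much is lost

Among activations that do not fold, both polynomial and exponential gaps occur.

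**Proposition 3.** *Let $\sigma$ be 1-Lipschitz, with $\sigma(t_0+t)=\sigma(t_0)+t-c_0t^3+o(t^3)$ for some $t_0$ and $c_0>0$. Then $\mathcal D^\sigma\ge c\,\mathcal W^{2(d+1)}$.*

**Proposition 4.** *Let $\sigma(t)=\log(1+e^t)$. For every Matérn kernel $k$, we have $\mathcal D^\sigma\le C\,\mathrm{MMD}_k$. Moreover, there are pairs with $0<\mathcal W\to0$ and $\mathcal D^\sigma\le Ce^{-c/\mathcal W}$.*

The same division holds for MMD GANs. Let $K(a,b)=e^{-|a-b|^2/2}$. Let $\mathcal D^\Sigma_{\rm MMD}$ be the supremum of $\mathrm{MMD}_{K\circ\phi}$ over $\Sigma$-networks $\phi$, where $(K\circ\phi)(x,y)=K(\phi(x),\phi(y))$.

**Proposition 5.** *If $\Sigma$ folds, then $c\,\mathcal W\le\mathcal D^\Sigma_{\rm MMD}\le\mathcal W$. If $\sigma$ is tame and does not fold, then parts 1–3 of Theorem 2 hold for $\mathcal D^\sigma_{\rm MMD}$. Proposition 4 also holds for $\mathcal D^\sigma_{\rm MMD}$.*

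**Layerwise bounds and expected gradients.** For scalar $\phi$ and a probability measure $\mu$ on $\mathcal X$, the Scaled MMD of [1] is
$$\mathrm{MMD}_{K\circ\phi}\big/\sqrt{\lambda+1+\mathbb E_\mu|\nabla\phi|^2}.$$
If $\sigma$ is $C^1$ and not a polynomial, unconstrained networks with one hidden layer are dense in $C^1$ on compact sets [19, Theorem 4.1]. They can therefore approximate any 1-Lipschitz function while keeping $|\nabla\phi|\le2$ on $\mathcal X$. By the proof of Proposition 5, the Scaled MMD optimized over them is at least $c\,\mathcal W/\sqrt{\lambda+5}$. So for tanh or softplus, shallow critics scaled as in [1] achieve a lower bound that spectrally normalized critics cannot achieve at any depth.

**Learned layer scales.** One can instead learn a scale for each layer and require only $\prod_l\|W^l\|_{\rm op}\le1$. This amounts to letting each layer use a member of $\{\sigma(\gamma\,\cdot)/\gamma:\gamma>0\}$. Theorem 1 still applies, because the bypass in its proof can be built from whichever member a layer uses. The diameter restriction in (2) disappears, and the proof of Proposition 2 gives the same criterion with doubling at *all* lengths.

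## 4 Standard activations

Table 1 summarizes the results. GELU and SiLU are divided by their Lipschitz constants.

| Activation | Folds? | Loss at unlimited size |
|---|---|---|
| ReLU, Leaky-ReLU, ELU, hard tanh | yes | $\mathcal W$ |
| GroupSort, maxout, $\ell_2$ pooling | yes | $\mathcal W$ |
| Gaussian-smoothed ReLU | yes | $\mathcal W$ |
| tanh, arctan, sine, GELU, SiLU | no | polynomial gap |
| softplus | no | at least an exponential gap |

*Table 1: The loss attained by spectrally normalized critics.*

**Activations that fold.** If a nonaffine $\sigma$ has slope $1$ or $-1$ on an interval, then one of $\nu_\pm$ vanishes there without vanishing identically, so it is not locally doubling. For the multivariate examples, take $a=re_1$, $b=re_2$ and $c=0$ in (2), with $r>0$ small.

**Smoothed ReLUs.** If $\sigma(t)=\mathbb E(t+\xi)_+$ for a symmetric random variable $\xi$ with a density, then $1-\sigma'(t)=\Pr(\xi>t)$. For Gaussian $\xi$, the ratio $\nu_-([t,t+1])/\nu_-([t+1,t+2])$ is unbounded, so this analytic activation is universal. Logistic $\xi$ gives softplus, for which $\log(1\pm\sigma')$ are Lipschitz and both measures are locally doubling. Its $\nu_-$ is not doubling at all lengths, so learned layer scales make softplus universal.

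**Activations with a polynomial gap.** In the fourth row, each density $1\pm\sigma'$ is comparable to $|t-t_i|^2$ near each of its zeros $t_i$, and to 1 elsewhere. The zeros are finite in number, or periodic for the sine. Such densities are doubling at all lengths, so learned scales do not restore universality. These activations are tame and satisfy the hypothesis of Proposition 3. For GELU and SiLU, this follows because $\sigma''$ is a positive function times $2-t^2$ or $2-t\tanh(t/2)$, respectively.

**Residual blocks.** Suppose $0\le\sigma'\le1$ and $\|W\|_{\rm op}\le1$. Completing $W$ to an isometry shows that $x\mapsto x-2W^{\mathsf T}\sigma(Wx+b)$ is a network over $\{t-2\sigma(t),\,t\}$. The family of these blocks therefore folds exactly when $t-2\sigma(t)$ does, that is, when $\sigma'\,dt$ or $(1-\sigma')\,dt$ is not locally doubling. Tanh and softplus again fail.

## 5 Conclusion

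A spectrally normalized critic of unlimited size recovers the Wasserstein distance precisely when its activation folds. For tame activations that do not fold, the loss of capacity anticipated in [1] is at least polynomial, and no depth or width removes it.

Our results concern the best critic in a class. They give no useful bound on the size needed when $\Sigma$ folds, and they do not describe what training finds. The exponent $\tau$ from our proof is small, and its best value for tanh remains open.

## A Proofs

Let $\mathcal N$ be the set of locally uniform limits of $\Sigma$-networks. Its members are 1-Lipschitz, and it is closed under composition and locally uniform limits. Taking the supremum over $\mathcal N$ does not change $\mathcal D^\Sigma$.

### A.1 The folding criterion

We interpolate linearly between two matrices of squared distances, as in [6]. We follow this path by repeatedly applying the activation to a very small auxiliary configuration. That step adapts the catalyst idea of Belovs and Yolcu [4] from quantum query complexity. Finite point configurations are also used in [11].

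**Proof of Theorem 1.** Statement 2 implies statement 1 by the definition of $\mathcal W$, and statement 1 implies statement 3 by Example 1. Assume now that $\Sigma$ folds. By taking fine nets of a compact set, it suffices to show that every 1-Lipschitz map $f$ on a finite set $S$ is the restriction of a member of $\mathcal N$.

*Step 1: coordinates can bypass a layer.* In (2), take $\eta<1/4$. The longer of the pairs $(a,c)$ and $(c,b)$ has length at least $|a-b|/2$, and its defect is less than $\eta|a-b|^2$. So $\sigma$ retains at least a fraction $\sqrt{1-4\eta}$ of its length. Consequently, for suitable unit vectors $e,e'$, the Lipschitz function $h(t)=\langle e',\sigma(c+te)\rangle$ has a point of differentiability $t_0$ with $h'(t_0)\ge\sqrt{1-4\eta}$.

Using $M$ copies of $\sigma$, with input and output weights scaled by $M^{-1/2}$, gives the one-layer network
$$
t\mapsto\sqrt M\,\big(h(t_0+t/\sqrt M)-h(t_0)\big). \tag{5}
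$$
Let $M\to\infty$ and then $\eta\to0$. This shows that the identity is a limit of one-layer networks. Hence $\mathcal N$ contains every map that applies members of $\Sigma$ to some blocks and leaves the other coordinates unchanged.

*Step 2: moves on distance matrices.* For a map $F$ on $S$, put $\rho_F(x,y)=|F(x)-F(y)|^2$. These matrices form a convex cone $\mathcal C$ in the space of symmetric matrices with zero diagonal. We give that space the entrywise maximum norm. Passing to Gram matrices shows that $\rho_F$ is interior to $\mathcal C$ when the points $F(x)$ are affinely independent.

Let $\mathcal R=\{\rho_\phi:\phi\in\mathcal N\}$. Two configurations with the same distances are related by an affine map of norm at most 1. So if $\rho_F\in\mathcal R$, then $F$ itself is the restriction of a member of $\mathcal N$. Also $\mathcal R$ is closed: place the configurations in $\mathbb R^{|S|}$ with one point at the origin, and apply Arzelà–Ascoli. We must show $\rho_f\in\mathcal R$.

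For $\sigma\in\Sigma$ and a map $U$ from $S$ to the domain of $\sigma$,
$$
\rho\in\mathcal R,\quad\rho-\rho_U\in\mathcal C\quad\Longrightarrow\quad\rho-\ell_\sigma(U(\cdot),U(\cdot))\in\mathcal R. \tag{6}
$$
Indeed, $\rho=\rho_{(U,H)}$ for some $H$, and Step 1 lets us pass from $(U,H)$ to $(\sigma\circ U,H)$.

*Step 3: entering the interior.* Fix $\delta\in(0,1)$. Affine maps satisfy (3), so some $\sigma\in\Sigma$ is not affine. Some function $h(t)=\langle e',\sigma(c+te)\rangle$, with $e,e'$ unit vectors, is then not affine. Choose a unit vector $w$ for which the numbers $t_x=\langle w,x\rangle$, $x\in S$, are distinct.

The vectors $(h(\gamma t_x+b))_{x\in S}$, with $|\gamma|\le\sqrt{\delta/|S|}$ and $b\in\mathbb R$, span $\mathbb R^S$. To see this we follow [14]. If $(m_x)$ annihilates them, the same holds with $h$ replaced by a mollification $\tilde h$. A narrow mollification is Lipschitz and nonaffine, hence not a polynomial. Differentiating $k$ times at $\gamma=0$ gives $\tilde h^{(k)}(b)\sum_xm_xt_x^k=0$ for all $b$. So $\sum_xm_xt_x^k=0$ for every $k\ge0$, and $m=0$.

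Choose $|S|$ of these vectors forming a basis, and use them as the coordinates of a map $F^\circ$. Then $\rho^\circ=\rho_{F^\circ}$ is interior to $\mathcal C$, and $\rho^\circ\le\delta\rho_{\rm id}$ entrywise. By Step 1, the map $x\mapsto(\sqrt{1-\delta}\,x,F^\circ(x))$ lies in $\mathcal N$. Thus the path
$$
\rho_t=\rho^\circ+(1-\delta)\big((1-t)\rho_{\rm id}+t\rho_f\big)=\rho_0-t\Delta,\qquad0\le t\le1,
$$
starts in $\mathcal R$. There is $r>0$ such that the ball of radius $r$ around each $\rho_t$ lies in $\mathcal C$. Since $f$ is 1-Lipschitz, all entries of $\Delta$ are nonnegative.

*Step 4: following the path.* Take $\sigma,a,b,c$ as in (2), and put $g=\ell_\sigma(a,b)\in(0,\eta^2]$. For each pair $q=\{x,y\}\subset S$, let $U_q$ equal $a$ at $x$, $b$ at $y$, and $c$ elsewhere. Then $\|\rho_{U_q}\|\le\eta^2$. The move (6) with $U_q$ lowers entry $q$ by $g$, and lowers every other entry by at most $\eta g$.

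For each $q$ with $\Delta_q>0$, schedule this move at the times $g/\Delta_q,\,2g/\Delta_q,\dots$ that lie in $[0,1]$. Perform all moves in order of time, breaking ties arbitrarily. At any stage with current time $t$, the number $k_q$ of completed moves of type $q$ satisfies $t\Delta_q-g\le k_qg\le t\Delta_q$. The current matrix is therefore within
$$
\eta^2+\eta\sum_q\Delta_q
$$
of $\rho_t$. If $2\eta^2+\eta\sum_q\Delta_q<r$, the hypothesis of (6) holds at every move. Letting $\eta\to0$ gives $\rho_1\in\mathcal R$. Letting $\delta\to0$ then gives $\rho_f\in\mathcal R$. ∎

We will use one elementary fact about doubling. Suppose adjacent intervals of equal length have uniformly comparable $\nu$-measure, for all lengths below some positive threshold. Covering $I$ by consecutive translates of a subinterval of $I'$ gives
$$
\nu(I)\le C_\varepsilon\,\nu(I')\qquad\text{for }I'\subset I,\quad\varepsilon|I|\le|I'|,\quad|I|\le2. \tag{7}
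$$
So the threshold in the definition is immaterial. Also, a locally doubling measure is either zero or positive on every interval.

**Proof of Proposition 2.** Write $\ell(I)$ for the defect of $\sigma$ at the endpoints of $I$.

Suppose both measures are locally doubling, and let $0<b-a\le1$. For any $c$, either the interval between $a$ and $c$ or the one between $c$ and $b$ contains a half of $[a,b]$. By (4) and (7), $\ell_\sigma(a,b)\le C(\ell_\sigma(a,c)+\ell_\sigma(c,b))$. So $\sigma$ does not fold.

Conversely, suppose $\sigma$ satisfies (3), and put $m(I)=\min(\nu_+(I),\nu_-(I))$. Since $\nu_+(I)+\nu_-(I)=2|I|$,
$$|I|\,m(I)\le\ell(I)\le2|I|\,m(I).$$
Let $|I|\le\eta$. Split $I$ into an end piece $I_1$ of length $\eta|I|/4$ and the remainder $I_2$. Then
$$
\eta|I|\,m(I)\le\ell(I_1)+\ell(I_2)\le\tfrac\eta2|I|\,m(I)+2|I|\,m(I_2),
$$
so $m(I)\le(4/\eta)\,m(I_2)$. A bounded number of repetitions gives $m(I)\le C\,m(I')$ for either half $I'$ of $I$.

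If $m(I)=\nu_+(I)$, this yields $\nu_+(I)\le C\nu_+(I')$. Otherwise $\nu_-(I')\le m(I)\le C\nu_+(I')$, and so
$$\nu_+(I)\le2|I|=2\big(\nu_+(I')+\nu_-(I')\big)\le2(1+C)\,\nu_+(I').$$
Thus $\nu_+$ is locally doubling, and by symmetry so is $\nu_-$. ∎

### A.2 Smoothness independent of depth

For an integer $B\ge2$, let $\Pi_j$ be the operator that averages a function over each of $B^j$ equal cells of $[0,1]$. Theorem 2 rests on the following estimate.

**Proposition 6.** *If $\sigma$ is tame and does not fold, there are $B\ge2$ and $\tau\in(0,\frac12]$ with the following property. For every $\sigma$-network $\phi$, with any output dimension, and every segment $x(t)=x_0+tv$ with $|v|\le1$, the function $f(t)=\phi(x(t))$ satisfies*
$$
\|f'-\Pi_jf'\|_{L^2(0,1)}\le|v|\,B^{-j\tau}\qquad\text{for all }j\ge0. \tag{8}
$$

*Proof.* The claim is trivial if $\sigma$ is affine. Otherwise, Lemma 7 below supplies an integer $B$, a constant $c\in(0,\frac12]$, and a function $V$ with $0\le V\le\ell_\sigma$ such that
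$$
B\sum_{i=1}^BV(a_{i-1},a_i)-V(a_0,a_B)\ \ge\ c\,\big(\ell_\sigma(a_0,a_B)-V(a_0,a_B)\big) \tag{9}
$$
whenever $a_0,\dots,a_B$ lie in an interval of length 1.

By (1), the total defect along the segment is
$$
\Lambda(s,t):=|v|^2|s-t|^2-|f(s)-f(t)|^2=\sum_u\ell_\sigma(u(s),u(t))+|H(s)-H(t)|^2 .
$$
Here $u$ runs over the preactivations of all neurons, and $H$ stacks the vectors $(I-W^{\mathsf T}W)^{1/2}z$, where $z$ is the input to an affine layer. Each $u$ ranges over an interval of length at most 1.

Define $\mathcal V(s,t)$ by replacing $\ell_\sigma$ with $V$ in the last expression. Then $0\le\mathcal V\le\Lambda$. Moreover, (9) holds with $(\mathcal V,\Lambda)$ in place of $(V,\ell_\sigma)$, because the $H$ term contributes a nonnegative amount on the left, by Cauchy–Schwarz, and nothing on the right.

Let $\lambda_j$ and $v_j$ be $B^j$ times the sums of $\Lambda$ and $\mathcal V$, respectively, over the endpoint pairs of the cells of level $j$. Then
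$$
\lambda_j=|v|^2-\|\Pi_jf'\|_2^2,\qquad0\le v_j\le\lambda_j,\qquad v_{j+1}-v_j\ge c(\lambda_j-v_j).
$$
The sequence $\lambda_j$ decreases to $\lambda_\infty=|v|^2-\|f'\|_2^2$. Therefore $\lambda_{j+1}-v_{j+1}\le(1-c)(\lambda_j-v_j)$. The sequence $v_j$ is nondecreasing, so $v_j\le\lambda_\infty$. It follows that
$$
\|f'-\Pi_jf'\|_2^2=\lambda_j-\lambda_\infty\le\lambda_j-v_j\le(1-c)^j|v|^2 .
$$
Define $\tau$ by $B^{-2\tau}=1-c$. ∎

The function $V$ is a Bellman function in the sense used in harmonic analysis [17].

**Lemma 7.** *If $\sigma$ is tame, nonaffine and does not fold, there are $B$, $c$ and $V$ as in (9).*

*Proof.* All intervals below have length at most 1. Let $N$ bound the number of points of $Z$ in such an interval.

By Proposition 2, both $\nu_\pm$ are locally doubling. Since $\sigma$ is nonaffine, both are positive on every interval. Take $\sigma'$ to be the right derivative. The densities $1\pm\sigma'$ are monotone on each component of $\mathbb R\setminus Z$, and hence strictly positive there. Put
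$$
dG=\sqrt{1-\sigma'^2}\,dt,\qquad\omega=\sqrt{\frac{1+\sigma'}{1-\sigma'}},\qquad\text{so that}\quad d\nu_\pm=\omega^{\pm1}dG .
$$
The function $G$ is strictly increasing, and $\omega$ is monotone on each component. Write $G(I)$ for the increment of $G$ over $I$.

*Step 1: there is $A\ge2$ such that*
$$
G(I)^2\le\ell(I)\le A\,G(I)^2. \tag{10}
$$
The lower bound follows from (4) and Cauchy–Schwarz. For the upper bound, choose an open interval $J\subset I\setminus Z$ with $|J|\ge|I|/(N+1)$. On the middle third of $J$, each density $1\pm\sigma'$ is at least its average over one of the outer thirds. By (7), that average is at least $c_1\nu_\pm(I)/|I|$. Integrating the geometric mean of the two densities gives $G(I)\ge c_1\sqrt{\ell(I)}/(3N+3)$.

For an open interval $I$, define
$$
\theta(I)=\begin{cases}1&\text{if }I\cap Z\ne\emptyset,\\ \min\{1,\operatorname{osc}_I\log\omega\}&\text{otherwise,}\end{cases}
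$$
with $\theta(\emptyset)=0$. If $\theta(I)<1$, then $\ell(I)\le e^{\theta(I)}G(I)^2$. Together with (10), this gives in all cases
$$
\ell(I)\le(1+A\theta(I))\,G(I)^2. \tag{11}
$$

*Step 2: for $B$ sufficiently large, every division of $I$ into consecutive intervals $I_1,\dots,I_B$ with $G(I_i)\ge G(I)/(2B)$ satisfies*
$$
\sum_i\theta(I_i)\le\frac{2B}9\,\theta(I). \tag{12}
$$
If $\theta(I)<1$, monotonicity gives $\sum_i\theta(I_i)\le\theta(I)$, and $B\ge5$ suffices.

Suppose $\theta(I)=1$. Call $i$ *good* if $1<i<B$ and the open interval spanned by $I_{i-1},I_i,I_{i+1}$ avoids $Z$. At most $3N+2$ indices are not good. On a good $I_i$, monotonicity bounds each of $\omega^{\pm1}$ by its $dG$-average over a neighboring interval, so
$$\omega^{\pm1}\le2B\,\nu_\pm(I)/G(I).$$
By (10), the values of $\log\omega$ on all good intervals thus lie in one interval of length at most $\log(4AB^2)$. There are at most $N+1$ monotone pieces, so
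$$
\sum_i\theta(I_i)\le3N+2+(N+1)\log(4AB^2).
$$
This is at most $2B/9$ for large $B$. Fix such a $B$.

*Step 3: the function $V$.* Put $\kappa=1/(4B+1)$. For $I$ the open interval between $a$ and $b$, let
$$
V(a,b)=(1-\kappa\theta(I))\,G(I)^2 .
$$
By (10), $0\le V\le\ell_\sigma$.

To check (9), we may assume $a_0\le a_B$. Let $g=G(a_B)-G(a_0)$ and $g_i=G(a_i)-G(a_{i-1})$, and let $\theta,\theta_i$ be the corresponding values of $\theta(\cdot)$. Put
$$
R=B\sum_ig_i^2-g^2=B\sum_i(g_i-g/B)^2 .
$$
The left side of (9) equals
$$
R-\kappa B\sum_i\theta_ig_i^2+\kappa\theta g^2. \tag{13}
$$

If $R\ge g^2/(4B)$, then $\kappa B\sum_ig_i^2=\kappa(R+g^2)\le R$, so (13) is at least $\kappa\theta g^2$.

Otherwise $g/(2B)<g_i<3g/(2B)$ for every $i$. The points $a_i$ are then increasing, and (12) gives $B\sum_i\theta_ig_i^2\le\theta g^2/2$. So (13) is at least $\kappa\theta g^2/2$.

Finally, (11) gives $\ell_\sigma(a_0,a_B)-V(a_0,a_B)\le(A+1)\theta g^2$. Hence (9) holds with $c=\kappa/(2A+2)$. ∎

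**Proof of Theorem 2.** If $\sigma$ folds, apply Theorem 1. Otherwise (8) holds. The rest of the proof uses only (8), up to a constant factor, and the fact that critics are 1-Lipschitz.

*Part 1.* Take a segment in $\mathcal X$ of length $r\le1$, parametrized by $[0,1]$. Let $\mathbb P$ be uniform on it, and let $\mathbb Q_j$ be uniform on the midpoints of its $B^j$ cells. Then $\mathcal W(\mathbb P,\mathbb Q_j)=rB^{-j}/4$. The difference $F$ of their distribution functions has mean zero on each cell, and $|F|\le B^{-j}/2$. Therefore
$$
|\mathbb E_{\mathbb P}\phi-\mathbb E_{\mathbb Q_j}\phi|=\Big|\int_0^1F\,(f'-\Pi_jf')\Big|\le\frac r2B^{-j(1+\tau)} .
$$

*Part 2.* On any unit segment, (8) and $|\Pi_jf'|\le1$ give, for $0<h\le\frac12$,
$$
\int_0^{1/2}|f'(t+h)-f'(t)|^2dt\le C(B^{-2j\tau}+hB^j)\le Ch^\tau,
$$
where we chose $j$ with $B^j\le h^{-1/2}<B^{j+1}$.

Fix $x_0\in\mathcal X$ and a smooth compactly supported function $\chi$ equal to 1 on $\mathcal X$. Let $\psi=\chi\cdot(\phi-\phi(x_0))$. By Fubini,
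$$\|\partial_i\psi(\cdot+he_i)-\partial_i\psi\|_2^2\le Ch^\tau\qquad\text{for all }h>0.$$
Apply Plancherel and average over $h\in(0,2/R)$. The average of $|e^{\mathrm ih\xi_i}-1|^2$ is at least 1 when $|\xi_i|\ge R$, so $\int_{|\xi_i|\ge R}\xi_i^2|\hat\psi|^2\le CR^{-\tau}$. Considering the largest coordinate of $\xi$, we obtain
$$
\int_{|\xi|\ge R}|\xi|^2|\hat\psi(\xi)|^2\,d\xi\le CR^{-\tau}.
$$

For $R\ge1$, define $\psi_R$ by $\hat\psi_R(\xi)=\zeta(\xi/R)\hat\psi(\xi)$, where $\zeta$ is a fixed smooth, even, compactly supported cutoff equal to 1 on the unit ball. Put $g=\psi-\psi_R$. The RKHS of $k$ is a Sobolev space $H^s(\mathbb R^d)$, and
$$
\|\psi_R\|_{H^s}\le CR^s,\qquad\|\nabla g\|_2^2\le CR^{-\tau},\qquad\|\nabla g\|_\infty\le C .
$$

Choose $q>d$ with $2q\ge p/(p-1)$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. Morrey's inequality on the ball of radius $2|x-y|$ around $x$ gives
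$$|g(x)-g(y)|\le C|x-y|\,\big(\mathcal M|\nabla g|^q\big)(x)^{1/q}.$$
Integrate against a $\mathcal W_p$-optimal coupling with $x\sim\mathbb P$. Hölder's inequality, the bound on the density of $\mathbb P$, and the $L^2$ boundedness of $\mathcal M$ give
$$
|\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q}g|\le C\,\mathcal W_p\,\|\nabla g\|_{2q}\le CR^{-a}\,\mathcal W_p,\qquad a=\frac{\tau}{2q} .
$$
Thus $\mathcal D^\sigma\le C(R^{-a}\mathcal W_p+R^s\,\mathrm{MMD}_k)$ for every $R\ge1$.

If $0<\mathrm{MMD}_k\le\mathcal W_p$, take $R=(\mathcal W_p/\mathrm{MMD}_k)^{1/(a+s)}$. This proves the claim with $\beta=a/(a+s)$. If $\mathrm{MMD}_k>\mathcal W_p$, it follows from $\mathcal D^\sigma\le\mathcal W_p$. If $\mathrm{MMD}_k=0$, then $\mathbb P=\mathbb Q$.

*Part 3.* Choose $1<p<d/2$. For compactly supported $\mathbb P$, we have $\mathbb E\,\mathcal W_p^p(\mathbb P,\hat{\mathbb P}_n)\le Cn^{-p/d}$ [10, Theorem 1]. Since $k$ is bounded, $\mathbb E\,\mathrm{MMD}_k^2(\mathbb P,\hat{\mathbb P}_n)\le C/n$. Part 2 and Hölder's inequality give the upper bound with $\delta=\beta(\frac12-\frac1d)$. For the lower bound, any $n$ balls of radius $cn^{-1/d}$ cover at most half the mass of $\mathbb P$ when $c$ is small. ∎

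#### A.2.1 Why tameness is assumed

Take a countable dense family of 1-Lipschitz functions on $[0,1]$. Join vertical translates of their graphs end to end to form a 1-Lipschitz function $h$ on $\mathbb R$, and let $\sigma=h/2$. The densities $1\pm\sigma'$ lie in $[\frac12,\frac32]$, so $\sigma$ does not fold. Yet single neurons already give $\mathcal D^\sigma\ge\mathcal W/2$ on $\mathcal X=[0,1]$. So Theorem 2, unlike Theorem 1, needs a regularity assumption.

### A.3 The size of the gap

**Proof of Proposition 3.** With $h=\sigma$, the network (5) equals $t-c_0t^3/M+o(1/M)$, uniformly on bounded sets. It therefore differs by $o(1/M)$ from the time-$c_0/M$ flow of $\dot u=-u^3$. Both maps are nonexpansive and fix 0, so errors at most add under iteration. Iterating $\lfloor M/(2c_0\gamma^2)\rfloor$ times shows that $\mathcal N$ contains
$$\psi_\gamma(t)=\frac{t}{\sqrt{1+t^2/\gamma^2}}\qquad\text{for every }\gamma>0.$$
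The function $k_\gamma=\psi_\gamma'/(2\gamma)$ is an even probability density with first absolute moment $\gamma$.

Fix a unit vector $e$. Let $F$ be the difference of the distribution functions of $\langle e,x\rangle$ under $\mathbb P$ and $\mathbb Q$. It has total variation at most 2, and is supported in an interval of length $L=\operatorname{diam}\mathcal X$. The critics $\pm\psi_\gamma(\langle e,x\rangle-b)$ show that $\|F*k_\gamma\|_\infty\le\mathcal D^\sigma/(2\gamma)$. Also $\|F-F*k_\gamma\|_1\le2\gamma$. The Wasserstein distance between the two projections is thus
$$
\|F\|_1\le\inf_{\gamma>0}\Big(2\gamma+\frac{L\,\mathcal D^\sigma}{2\gamma}\Big)=2\sqrt{L\,\mathcal D^\sigma}.
$$
On a bounded set, $\mathcal W$ is at most a constant times the $1/(d+1)$ power of the average of these projected distances [7, Theorem 5.1.5]. ∎

**Proof of Proposition 4.** Softplus is holomorphic on the strip $|\operatorname{Im}z|<\pi$. There,
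$$|\operatorname{Im}\log(1+e^z)|=|\arg(1+e^z)|\le|\operatorname{Im}z|.$$
Real affine contractions also do not increase the norm of the imaginary part. By induction, every network extends holomorphically to the tube $\{z\in\mathbb C^d:|\operatorname{Im}z|<\pi\}$, where $|\operatorname{Im}\phi|<\pi$. Interior estimates for harmonic functions and the Cauchy–Riemann equations then bound each derivative of $\phi$ of positive order on the tube of radius $\pi/2$, uniformly over networks.

With $\chi$ as above, $\chi\cdot(\phi-\phi(x_0))$ is therefore uniformly bounded in every $H^s$. This proves the first claim.

For the second, let $\mathbb P$ be uniform on a segment of length $r$, and let $\mathbb Q$ be its $n$-point Gauss–Legendre rule. Then $\mathcal W(\mathbb P,\mathbb Q)\to0$. As for any measure on $n$ points, $\mathcal W(\mathbb P,\mathbb Q)\ge r/(4n)$. The two measures agree on polynomials of degree less than $2n$. A function holomorphic and bounded on a fixed complex neighborhood of the segment is within $Ce^{-cn}$ of such a polynomial [20, Theorem 8.2]. Applying this to $\phi-\phi(x_0)$ gives
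$$\mathcal D^\sigma\le Ce^{-cn}\le Ce^{-cr/(4\mathcal W)}.\qquad∎$$

**Proof of Proposition 5.** The critics are now $g\circ\phi$, with $g$ in the unit ball of the RKHS of $K$. The reproducing property gives $|\nabla g|\le1$ and $\|\nabla^2g\|_{\rm op}\le\sqrt3$. In particular, $\mathcal D^\Sigma_{\rm MMD}\le\mathcal W$.

Suppose $\Sigma$ folds. The function $g(t)=te^{-t^2/2}$ has RKHS norm 1, and $g'\ge\frac12$ on $[-\frac12,\frac12]$. Let $f$ be 1-Lipschitz and vanish somewhere on $\mathcal X$, and put $c=\min\{\frac12,\,1/(4\operatorname{diam}\mathcal X)\}$. Then $g^{-1}(cf)$ is well defined and 1-Lipschitz on $\mathcal X$, so it is a uniform limit of networks by Theorem 1. Hence $\mathcal D^\Sigma_{\rm MMD}\ge c\,\mathcal W$.

Suppose $\sigma$ is tame and does not fold, and let $f$ be as in Proposition 6. On a cell with midpoint $t_*$, the derivative $(g\circ f)'$ differs from the constant $\langle\nabla g(f(t_*)),\Pi_jf'\rangle$ by at most
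$$|f'-\Pi_jf'|+\sqrt3\,|v|^2B^{-j}.$$
So $g\circ f$ satisfies (8) up to a constant factor, and the proof of Theorem 2 applies.

Finally, we can write $g(z)=e^{-z\cdot z/2}\sum_\alpha c_\alpha z^\alpha/\sqrt{\alpha!}$ with $\sum_\alpha c_\alpha^2\le1$. By Cauchy–Schwarz, $g$ is entire and $|g(z)|\le e^{|\operatorname{Im}z|^2}$. For softplus networks, $g\circ\phi$ is thus holomorphic and uniformly bounded on the same tube, and the proof of Proposition 4 applies. ∎
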